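# On the space complexity of simulating compressors in one pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory a deterministic one-pass compressor needs to match an arbitrary given compressor $\mathcal A$ on every input. Inputs are $n$-ary strings of known length $N$, memory means the bits kept from one character to the next, time is unrestricted, and $\mathcal A$ has $M \geq \log(nN)$ bits of memory. If $\mathcal A$ is deterministic and makes $p$ passes, then $O(pM/\epsilon)$ bits suffice to come within a factor $1+\epsilon$ of its output length. If $\mathcal A$ makes one pass and is randomized, with error probability $\delta \in [2^{-M}, 1/2]$, then $O(M^2/(\epsilon^5 \log(1/\delta)))$ bits suffice to come within a factor $(1+\epsilon)/(1-\delta)$ of its expected output length. Both results allow an additive term of the order of the memory, and both give one-pass decompression in the same memory. The first bound is optimal for $p \geq 2$ and small $\epsilon$, unless $pM/\epsilon$ is exponential in $M$; the second is optimal for constant $\epsilon$. With passes and randomness together the gap can be exponential. It becomes quadratic in $pM$, for constant $\epsilon$, if we allow $\epsilon N \log n$ further bits and charge $\mathcal A$ for the worst string within Hamming distance $\epsilon N$ of the input.

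## 1 Introduction

A compressor with little memory might make up for it by reading its input several times, or by tossing coins and accepting a small chance that the input cannot be recovered. For streaming problems in general, either resource can reduce the memory exponentially. In this paper we show that compression is different. Whatever data a compressor is designed for, its extra passes can be removed at a linear cost in memory if it is deterministic, and its coins can be removed at a quadratic cost if it makes one pass.

Ziv and Lempel [19] showed in 1978 that one algorithm asymptotically matches every one-pass finite-state compressor, but that algorithm's memory is unbounded. Sheinwald, Lempel and Ziv [16] later studied finite-state machines with two-way heads, and Merhav and Ziv [13] bounded the additive loss per character when block codes replace finite-state ones. In 2006 Gagie [6] asked how much memory is needed to compete in one pass with the best multi-pass algorithms. He represented those algorithms by a benchmark, a bound in terms of the $\ell$th-order empirical entropy $H_\ell$, and showed that about $n^\ell \log n$ bits are necessary and sufficient for a deterministic algorithm to meet it. Gagie and Manzini [9] refined this to a nearly tight trade-off between memory and the coefficient of $H_\ell$. Gagie [7, 8] then proved lower bounds for deterministic multi-pass algorithms, and asked whether extra passes improve the bounds on memory and redundancy [8, Open Problem 1].

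The results of [6–9] concern particular benchmarks. We compete directly with an arbitrary compressor $\mathcal A$, string by string, and assume nothing about the resources needed to decompress its output. Following [6], we call the memory kept between characters the *footprint*. We assume that the input length $N$ is known and that $\mathcal A$'s footprint $M$ is at least $\log(nN)$, where $n$ is the alphabet size and logarithms are binary.

In Section 2 we define the model and explain how to turn a dictionary into a one-pass compressor. In Section 3 we prove that footprint $O(pM/\epsilon)$ suffices to match a deterministic $p$-pass compressor to within a factor $1+\epsilon$ and an additive term of the order of the footprint. Our main result is the corresponding statement for one-pass Monte Carlo compressors, with footprint $O(M^2)$ for constant $\epsilon$ and a further factor $1/(1-\delta)$ in the length when the error probability is $\delta \leq 1/2$. We then obtain footprint $O((pM)^2)$ for $p$-pass Monte Carlo compressors, with a weaker guarantee that involves perturbing the input. These simulations are non-uniform. For the first two, however, a single algorithm works against all space-bounded programs, at the cost of a factor $\log N$ in workspace. In Section 4 we give examples for which the first two bounds are tight, and show that the perturbation in the third cannot be dropped. None of the simulations is time-efficient, and we explain why this should be expected.

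## 2 Dictionaries

Fix $n, N \geq 2$. An *input* is an $n$-ary string of length $N$. A *$p$-pass compressor with footprint $M$* is a machine with at most $2^M$ states that reads its input from left to right $p$ times. At each character it prints a binary string, possibly empty, and changes state. These actions may depend arbitrarily on the state, the character, its position and the number of the pass. Everything printed on input $S$ forms the encoding $\mathcal A(S)$. A deterministic compressor must give different inputs different encodings.

The actions of a randomized compressor may also depend on a seed $r$, which is drawn once from a finite set and is not counted in the footprint. The compressor has *error $\delta$* if some decoding function recovers each input from $r$ and the encoding with probability at least $1-\delta$.

A *one-pass decompressor with footprint $M$* has at most $2^M$ states and reads an encoding once. At each bit it prints an $n$-ary string and changes state, depending only on its state and that bit. An *$f$-footprint scheme* is a deterministic one-pass compressor together with a one-pass decompressor that inverts it, both with footprint at most $f$.

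All our schemes are variable-to-fixed-length codes [17]. A *dictionary* is a non-empty set of strings of length at most $N$, called *words*. We use the known fact that greedy parsing is optimal when the set of phrases is closed under taking substrings (see, e.g., [3]).

**Lemma 1.** *For any dictionary $\mathcal D$ there are a number $w = \log|\mathcal D| + O(\log(nN))$ and an $O(w)$-footprint scheme that stores any input made of $b$ words in at most $bw$ bits.*

*Proof.* Call a string a *phrase* if it is a single character or a non-empty substring of a word. There are at most $N^2|\mathcal D| + n$ phrases, so we can give them $w$-bit names. The compressor holds the name of its current phrase $x$. On reading $a$, it replaces $x$ by $xa$ if that is a phrase; otherwise it prints the name of $x$ and starts again from $a$. At the end it prints the name it holds. The decompressor expands each name in turn. Non-empty substrings of phrases are phrases so, by induction, the $j$th phrase printed ends no earlier than the $j$th of the $b$ words. □

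For example, with the single word MISSISSIPPI, the input SIPPISSIM is parsed as SIPPI, SSI, M. A phrase may be much longer than the footprint, since only its name is held. Taking every input as a word gives footprint and length $O(N \log n)$. Our upper bounds are therefore trivial when they allow this much, and we discard that case when convenient.

The next lemma says that a small decompressor is all we need, even if finding its encodings seems to require the whole input.

**Lemma 2.** *Let $\mathcal B$ be a one-pass decompressor with footprint $M \geq \log(nN)$, and let $0 < \epsilon \leq 1$. There is an $O(M/\epsilon)$-footprint scheme that stores an input $S$ in $(1+\epsilon)|y| + O(M/\epsilon)$ bits whenever $\mathcal B$ prints $S$ on reading $y$.*

*Proof.* Take as words the strings of length at most $N$ that $\mathcal B$ can print, starting from any state, while reading at most $c$ bits. There are at most $2^{M+c+1}$ of them, and $S$ is made of at most $|y|/c + 1$. Lemma 1 gives length $(|y|/c+1)(c + O(M))$. Choose $c$ to be a large enough constant times $M/\epsilon$. □

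Now fix a compressor and its seed. The *record* of $S$ on an interval $I$ lists, for each pass, the state on entering $I$, the string printed while reading $I$, and the state on leaving $I$. A string $x$ of length $|I|$ *fits* the record if, for each pass, reading $x$ in these positions from the listed entry state gives the listed output and exit state. The following crossing-sequence argument is from [6] and [8, Lemma 2].

**Lemma 3.** *Replacing the substring of $S$ in $I$ by a string that fits its record does not change the encoding. Hence only one string fits the record if the compressor is deterministic. In general, two correctly decoded inputs that agree outside $I$ and have the same record on $I$ are equal.*

*Proof.* By induction on the passes, the two runs are in the same state whenever they are outside $I$, and they print the same strings both outside $I$ and on $I$. □

Finally, we remove shared randomness in the manner of Newman [14].

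**Lemma 4.** *Suppose a random object, whose distribution does not depend on the input, is good for each input with probability at least $\gamma$. Then some list of $K = \lfloor (N \ln n)/\gamma \rfloor + 1$ objects contains a good one for every input.*

*Proof.* A list of independent samples fails with probability at most $n^N (1-\gamma)^K < 1$. □

## 3 Upper bounds on footprints

Throughout this section, $0 < \epsilon \leq 1$. Lemma 3 has previously served to prove lower bounds. Our first upper bound uses it to count words.

**Theorem 1.** *Let $\mathcal A$ be a deterministic $p$-pass compressor with footprint $M \geq \log(nN)$, and let $f = pM/\epsilon$. There is an $O(f)$-footprint scheme that stores every input $S$ in $(1+\epsilon)|\mathcal A(S)| + O(f)$ bits.*

*Proof.* Let the integer $c$ be a large enough constant times $f$. We may assume $c \leq N\log n$, so $c + 1 \leq 2^M$. Call a string *cheap* if it is empty, or if it occupies an interval of some input on which $\mathcal A$ prints at most $c$ bits over all its passes. By Lemma 3, the interval and the record determine the string. The number of cheap strings is therefore at most
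$$1 + N^2 \cdot 2^{2pM} (c+1)^p\, 2^c = 2^{c + O(pM)}.$$
Take as words the cheap strings and their extensions by one character, up to length $N$.

Cut $S$ from left to right, ending each piece as soon as $\mathcal A$'s total output on it exceeds $c$ bits. Every piece is a word, and there are at most $|\mathcal A(S)|/c + 1$ pieces. Lemma 1 gives length $(|\mathcal A(S)|/c + 1)(c + O(pM))$. □

This argument fails for Monte Carlo compressors. With a given seed, vast numbers of strings may be cheap, most of them decoded wrongly. We will show that few continuations of a prefix are cheap for many seeds, and that the states reached under $O(M)$ sampled seeds suffice to rule out all the others.

The idea is related to deterministic simulations of one-way protocols, which lose a factor of about the length of the receiver's input [1]. Here that length could be nearly $N$. We avoid the loss by taking a union bound only over the boundary of the set of cheap continuations.

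**Theorem 2.** *Let $\mathcal A$ be a one-pass compressor with footprint $M \geq \log(nN)$ and error $\delta \in [2^{-M}, 1/2]$, and let $f = M^2/(\epsilon^5 \log(1/\delta))$. There is an $O(f)$-footprint scheme that stores every input $S$ in*
$$\frac{1+\epsilon}{1-\delta}\, \mathbb E|\mathcal A(S)| + O(f)$$
*bits.*

*Proof.* Let $\eta = \epsilon/20$. We may assume $1/\eta \leq N \log n \leq 2^M$. Set
$$c = \lceil 6M/\eta \rceil, \qquad \theta = \delta + 2\eta, \qquad k = \left\lceil \frac{c + 6M + 3}{\eta^3 \log(1/\delta)} \right\rceil .$$
Fix an input $S$ and a prefix $P$ of length $t < N$. Call a string $x$ of length at most $N - t$ *cheap for $r$* if, with seed $r$ and after reading $P$, the compressor prints at most $c$ bits while reading $x$. Let $\mathcal C_t$ be the set of strings that are cheap with probability greater than $(1+\eta)\delta$. It contains the empty string.

*The set $\mathcal C_t$ is small.* Let $G_r$ be the set of $x$ that are cheap for $r$ and such that the input $Px0\cdots0$ is decoded correctly with seed $r$. By Lemma 3, a member of $G_r$ is determined by its length, the bits printed on it and the exit state. Thus $|G_r| \leq (N+1)2^{M+c+1}$. Each member of $\mathcal C_t$ lies in $G_r$ with probability at least $\eta\delta$, so
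$$|\mathcal C_t| \leq \frac{\mathbb E|G_r|}{\eta\delta} \leq 2^{c+4M+1}.$$

*A sample rules out all other strings.* Draw independent seeds $r_1, \ldots, r_k$, and let $\widehat{\mathcal C}_t$ be the set of strings that are cheap for at least $\theta k$ of them. We claim that a fixed $x \notin \mathcal C_t$ lies in $\widehat{\mathcal C}_t$ with probability at most $\delta^{\eta^3 k}$. It is cheap for each seed with probability at most $\min(\theta - \eta, 2\delta)$. If $\log(1/\delta) \leq 2/\eta$, then Hoeffding's inequality [11] gives the bound $e^{-2\eta^2 k} \leq \delta^{\eta^3 k}$. Otherwise, a union bound over sets of seeds gives $2^k (2\delta)^{2\eta k} \leq \delta^{\eta k}$. This proves the claim.

The set $\widehat{\mathcal C}_t$ is closed under taking prefixes. Hence, if it is not contained in $\mathcal C_t$, its shortest member outside $\mathcal C_t$ extends a member of $\mathcal C_t$ by one character. There are at most $n|\mathcal C_t|$ such extensions. Therefore $\widehat{\mathcal C}_t \subseteq \mathcal C_t$ for all $t$, except with probability at most
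$$nN \cdot 2^{c+4M+1} \cdot \delta^{\eta^3 k} \leq 2^{-M-2} \leq \eta/4 .$$

Call the sample *good for $S$* if all these inclusions hold and the average length of the $k$ encodings of $S$ is at most $(1+\eta)\,\mathbb E|\mathcal A(S)|$. By Markov's inequality, the second condition holds with probability at least $\eta/2$, so the sample is good with probability at least $\eta/4$. By Lemma 4, some list of $2^{O(M)}$ samples contains a good one for every input.

*The decompressor.* It first reads an index into this list. From then on it keeps the number $t$ of characters it has printed, and the $k$ states that $\mathcal A$ reaches on those characters under the $k$ seeds. These data determine $\widehat{\mathcal C}_t$. In each round it reads the lexicographic rank of a string $x$ in $\widehat{\mathcal C}_t$, written in $c+4M+1$ bits, and then a character $a$. It prints $xa$, stopping at position $N$, and updates the states. Its footprint is $O(kM + c) = O(\eta f)$, and each round consumes at most $c + 6M \leq (1+\eta)c$ bits.

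To make it print $S$, choose a good sample. In each round let $x$ be the longest prefix of the rest of $S$ that lies in $\widehat{\mathcal C}_t$, and let $a$ be the next character, if any. The rank fits in its field because $\widehat{\mathcal C}_t \subseteq \mathcal C_t$. In every round but the last, $xa \notin \widehat{\mathcal C}_t$, so more than $(1-\theta)k$ of the seeds make $\mathcal A$ print more than $c$ bits on $xa$. The number $R$ of rounds thus satisfies
$$(R-1)(1-\theta)c \leq (1+\eta)\,\mathbb E|\mathcal A(S)| ,$$
and the decompressor reads at most $(1+\eta)^2\, \mathbb E|\mathcal A(S)|/(1-\theta) + O(c)$ bits.

Apply Lemma 2 with $\eta$ in place of $\epsilon$. The theorem follows because $1 - \theta \geq (1-\delta)(1-4\eta)$ and $(1+\eta)^3/(1-4\eta) \leq 1+\epsilon$. □

With both passes and coins, a compressor can use a fingerprint to verify a global property of its input and then rely on that property. Theorem 7 will show that this cannot be matched in small memory. A little noise removes the advantage, however. Let $\mathcal A_\epsilon(S)$ be the maximum of $\mathbb E|\mathcal A(S')|$ over inputs $S'$ that differ from $S$ in at most $\epsilon N$ positions.

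Our proof runs the passes side by side from given starting states, a device also used by Braverman et al. [2]. It combines many such runs by multiplicative weights (see, e.g., [5]), drawing the noise for each run from the blocks that the earlier runs consider cheap.

**Theorem 3.** *Let $\mathcal A$ be a $p$-pass compressor with footprint $M \geq \log(nN)$ and error $\delta \leq 1/2$, and let $f = (pM)^2/\epsilon^4$. There is an $O(f)$-footprint scheme that stores every input $S$ in*
$$\frac{\mathcal A_\epsilon(S)}{1-\delta} + \epsilon N \log n + O(f)$$
*bits.*

*Proof.* Let $\eta = \epsilon/20$, $m = pM$, $L = \lceil m/(\eta \log n) \rceil$ and $\lambda = L \log n$, so $m/\eta \leq \lambda \leq 2m/\eta$. We may assume $L \leq N$. Cut $S$ into blocks $X_1, \ldots, X_T$ of length $L$ and a shorter remainder. For a distribution $\mu$ on blocks, write $H(\mu)$ for its entropy and $\mu(g)$ for the mean of a function $g$. The facts we use about entropy and mutual information can be found in [4].

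*One trial.* Given distributions $\mu_1, \ldots, \mu_T$, a *trial* draws independently a seed $r$, bits $F_i$ that equal 1 with probability $\eta$, and blocks $Y_i \sim \mu_i$. Let $X_i' = Y_i$ if $F_i = 1$, and $X'_i = X_i$ otherwise. The trial runs $\mathcal A$ on the input $S'$ that consists of the $X'_i$ and the remainder of $S$.

Let $\Pi$ be the $p$ states in which the passes start, and let $Q_i$ be the $p$ states in which they enter block $i$. For any block $x$, count the bits printed when all $p$ passes read $x$ as block $i$, starting from $Q_i$. Define $c_i(x)$ to be the minimum of this count and $\lambda$, divided by $1-\delta$. Then $0 \leq c_i \leq 2\lambda$. We claim that
$$\mathbb E \sum_{i=1}^T \bigl( c_i(X_i) + H(\mu_i) - \mu_i(c_i) \bigr) \;\leq\; \Delta := \frac{\mathcal A_\epsilon(S)}{1-\delta} + 12\eta\lambda T + \frac{4\lambda m}{\eta^3}. \tag{1}$$

Let $W_i = (F_i, X'_i)$ and $V_i = (r, \Pi, W_1, \ldots, W_{i-1})$. The function $c_i$ is determined by $V_i$. Since $r, W_1, \ldots, W_T$ are independent, the chain rule gives
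$$\sum_i I(W_i; V_i) = I(W_1, \ldots, W_T; \Pi \mid r) \leq m.$$
Let $d_i$ be the total variation distance between the distribution of $(V_i, W_i)$ and the product of its marginals. Pinsker's inequality gives $d_i \leq \sqrt{I(W_i;V_i)}$, so
$$\sum_i d_i \leq \sqrt{Tm} \leq \tfrac12\left(\eta^2 T + m/\eta^2\right). \tag{2}$$
Under the product distribution, $c_i(X'_i)$ has mean at least $(1-\eta)\,\mathbb E\, c_i(X_i)$, and $F_i\, c_i(X'_i)$ has mean $\eta\, \mathbb E\, \mu_i(c_i)$. Hence
$$\mathbb E\, c_i(X_i) \leq \mathbb E\, c_i(X'_i) + 2\eta\lambda + 2\lambda d_i, \qquad \mathbb E\, \mu_i(c_i) \geq \mathbb E[c_i(X'_i) \mid F_i = 1] - \frac{2\lambda d_i}{\eta}. \tag{3}$$

By Chebyshev's inequality, more than $2\eta T$ of the $F_i$ equal 1 with probability at most $1/(\eta T)$. Otherwise $S'$ differs from $S$ in at most $\epsilon N$ positions. Since $r$ is independent of $S'$,
$$\mathbb E \sum_i c_i(X'_i) \leq \frac{\mathcal A_\epsilon(S)}{1-\delta} + \frac{2\lambda}{\eta}. \tag{4}$$

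Now condition on $F_i = 1$, and fix $r$ and the other blocks of $S'$. Consider the full run of $\mathcal A$ with $x$ as block $i$. Call $x$ *correct* if this run is decoded correctly, and let $g(x)$ be the minimum of $\lambda$ and the number of bits it prints on block $i$. By Lemma 3, correct blocks have distinct records. Grouping those with $g(x) < \lambda$ by their states and the lengths of their $p$ outputs, we obtain
$$\sum_{x \text{ correct}} 2^{-g(x)} \leq 2^{2m}(\lambda+1)^p + n^L 2^{-\lambda} \leq 2^{3m} + 1 .$$
Let $J$ indicate that $Y_i$ is correct. By Jensen's inequality,
$$\mathbb E\left[ J \left( \log \frac{1}{\mu_i(Y_i)} - g(Y_i) \right) \right] \leq \mathbb E \log\left( 1 + \frac{J\, 2^{-g(Y_i)}}{\mu_i(Y_i)} \right) \leq \log(2^{3m}+2) \leq 4m .$$
Average this over $r$ and the other blocks. Given $S'$, we have $J = 1$ with probability at least $1-\delta$, so $(1-\delta)H(\mu_i) \leq \mathbb E\, g(Y_i) + 4m$. Since $g(Y_i) = (1-\delta)c_i(X'_i)$, this gives
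$$H(\mu_i) \leq \mathbb E[c_i(X'_i) \mid F_i = 1] + 8\eta\lambda . \tag{5}$$
Combining (2)–(5) proves (1).

*Combining trials.* Let $t_0 = \lceil \lambda/\eta \rceil$, $t_j = t_0 + j$ and $k = \lceil t_0/\eta \rceil = O(m/\eta^3)$. Perform $k$ trials with fresh randomness. Write $c_i^j$ for the functions produced by trial $j$, and let $C_i^j = c_i^1 + \cdots + c_i^j$, with $C^0_i = 0$. Trial $j$ uses the distributions
$$\mu_i^j(x) \propto 2^{-C_i^{j-1}(x)/t_j}.$$
These are fixed once we condition on the earlier trials, so (1) holds for every trial.

Fix $i$ and drop it from the notation. Define
$$\Psi^j = t_j \log \sum_x 2^{-C^j(x)/t_j} = \max_\nu \left( t_j H(\nu) - \nu(C^j) \right).$$
The second equality follows from the non-negativity of relative entropy, and the maximum is attained at $\nu \propto 2^{-C^j/t_j}$. We have $\Psi^0 = t_0 \lambda$ and
$$\begin{aligned} \Psi^j &= t_j H(\mu^j) - \mu^j(C^{j-1}) + t_j \log \mu^j\bigl(2^{-c^j/t_j}\bigr) \\ &\leq \Psi^{j-1} + H(\mu^j) - \mu^j(c^j) + \lambda^2/t_0 . \end{aligned}$$
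The last step uses Hoeffding's lemma [11]: $\ln \mathbb E\, e^{-sZ} \leq -s\,\mathbb E Z + s^2 b^2/8$ when $0 \leq Z \leq b$. Let $q(x) \propto 2^{-C^k(x)/t_k}$. Then
$$\log \frac{1}{q(X)} = \frac{C^k(X) + \Psi^k}{t_k} \leq \frac{1}{t_k} \sum_{j=1}^k \bigl( c^j(X) + H(\mu^j) - \mu^j(c^j) \bigr) + 2\eta\lambda .$$

Restore the index $i$ and let $\Lambda = \sum_i \log(1/q_i(X_i))$. By (1), $\mathbb E \Lambda \leq \Delta + 2\eta\lambda T$. Also $0 \leq \log(1/q_i(x)) \leq 3\lambda$ for every $x$. By Markov's inequality, therefore, $\Lambda \leq \Delta + 3\eta\lambda T$ with probability at least $\eta/4$.

*The decompressor.* Generate each $Y_i^j$ from a uniform number in $[0,1]$ by inverting the distribution function of $\mu^j_i$. The joint distribution of these numbers, the seeds and the bits $F_i^j$ does not depend on $S$. By Lemma 4, some list of $2^{O(M)}$ outcomes contains, for every input, one with $\Lambda \leq \Delta + 3\eta\lambda T$.

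The decompressor reads an index into this list, followed by the starting states $\Pi^1, \ldots, \Pi^k$. At block $i$ it holds $Q_i^1, \ldots, Q_i^k$, which determine all the $c_i^j$, all the $\mu_i^j$, and $q_i$. It reads $X_i$ in a prefix code with lengths $\lceil \log(1/q_i(x)) \rceil$ and prints it. It then computes each trial's perturbed block and advances that trial's states. The remainder of $S$ is given literally.

The footprint is $O(km + \lambda) = O(\eta f)$. The encoding has at most $\Delta + 4\eta\lambda T + O(f)$ bits, and also at most $4\lambda T + O(f)$ bits. Lemma 2, with $\eta$ in place of $\epsilon$, thus gives an $O(f)$-footprint scheme with length $\Delta + 8\eta\lambda T + O(f)$. Finally, $20\eta\lambda T \leq \epsilon N \log n$ and $\lambda m/\eta^3 = O(f)$. □

The schemes above depend on $\mathcal A$, and the footprint ignores the workspace used while processing a character. For Theorems 1 and 2 we can address both points by parsing greedily into strings of small space-bounded Kolmogorov complexity.

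**Theorem 4.** *There are a constant $C$ and a deterministic one-pass algorithm $\mathcal U$ with the following properties. Given $n$, $N$ and $m \geq \log(nN)$, both $\mathcal U$ and its one-pass decompressor use $O(m \log N)$ bits of workspace in all. Suppose $\mathcal A$ and $f$ are as in Theorem 1 or Theorem 2, and $\mathcal A$ is an algorithm whose program, seed and workspace together fit in $M$ bits. If $m \geq Cf$, then $\mathcal U$ meets that theorem's bound on the length, with additive term $O(m)$.*

*Proof.* Fix a universal machine. Take as words the strings of length at most $N$ printed by programs of at most $m$ bits that halt within workspace $C' m \log N$, for a suitable constant $C'$. Run the compressor of Lemma 1, naming a substring of a word by a program, an offset and a length. To decide whether $xa$ is a phrase, try every program and offset, compare characters by rerunning the two programs, and detect loops by counting steps. This takes $O(m\log N)$ workspace, and names have $m + O(\log(nN))$ bits. It remains to show that the pieces used in the earlier proofs are words.

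For Theorem 1, take $c = m - O(pM)$. If $c > N \log n$, then every input is a word. Otherwise a program of $m$ bits can contain $\mathcal A$, an interval, a record with at most $c$ output bits, and one more character. Consider the graph whose vertices consist of a position, $p$ states and $p$ pointers into the recorded outputs. An edge corresponds to all the passes reading one character and printing what the record requires. By Lemma 3, exactly one string labels a path from the beginning of the record to its end. Vertices have $O(pM)$ bits and paths have length at most $N$. Savitch's recursion on midpoints [15] therefore decides, in $O(pM \log N)$ workspace, whether such a path has a given character in a given position. The program can thus print the piece.

For Theorem 2, let the decompressor read the $k$ seeds themselves instead of an index. To print the member of $\widehat{\mathcal C}_t$ with a given rank, character by character, it needs to count the members with a given prefix. This is a count of paths in a graph whose vertices consist of a position, $k$ states and $k$ output counters capped at $c+1$. The same recursion computes such counts, capped at $2^{c+4M+1}$, in $O((kM+c)\log N)$ workspace. A program of $m$ bits can contain this decompressor, its state and $m - O(kM+c)$ bits of its input. Since $kM + c = O(\epsilon f)$, the proof of Lemma 2 goes through when $C$ is large enough. □

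## 4 Lower bounds on footprints

We first show that the dependence of Theorem 1 on $p$, $M$ and $\epsilon$ is optimal. The input consists of blocks with checksums, whose keys are revealed only at the end. We choose the keys after seeing how the one-pass compressor treats the blocks.

**Theorem 5.** *Let $M$ be sufficiently large, $p \geq 1$ and $pM \leq m \leq 2^{M/16}$. For $n = 2$ and some $N < 2^{M-1}$, there is a deterministic $(p+1)$-pass compressor $\mathcal A$ with footprint $O(M)$ such that every deterministic one-pass compressor $\mathcal B$ with footprint $m$ has an input $S$ with*
$$|\mathcal B(S)| \geq \left(1 + \frac{pM}{48m}\right)|\mathcal A(S)| + m^2 .$$

*Proof.* Let $s = \lfloor M/2 \rfloor$, $L = 4m$ and $T = \lceil 2^{M/8} \rceil \geq m^2$. A *key* is a triple $(\alpha, \beta, \gamma)$ with $\alpha, \beta \in \mathrm{GF}(2^M)$ and $\gamma \in \{0,1\}^s$. View an $L$-bit string $y$ as a polynomial of degree less than $L$. Its checksum is the exclusive-or of $\gamma$ with the first $s$ bits of $\beta\, y(\alpha)$. Under a random key, each checksum is uniform. Two distinct polynomials agree at fewer than $L$ points, so two distinct strings have given checksums with probability at most $2^{-2s}(1 + L2^{s-M})$.

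A *block* consists of $L$ data bits and $p$ tags of $s$ bits each. An input consists of $T$ blocks followed by $p$ keys. A block is *valid* if, for every $j$, its $j$th tag is the checksum of its data under the $j$th key.

In its first pass, $\mathcal A$ prints the data and the keys. At the end of pass $j \leq p$ it remembers key $j$. In pass $j+1$ it prints one bit per block saying whether tag $j$ is right, followed by the tag if it is not. If all the blocks are valid, then
$$|\mathcal A(S)| \leq T(L+p) + 3pM \leq 6mT.$$

Now give $\mathcal B$ uniformly random blocks. They are determined by its output on them and its state afterwards. With probability at least $3/4$, therefore, it prints at least $T(L+ps) - m - 2$ bits on them.

Given $\mathcal B$'s state before block $i$, classify the possible blocks by the state they lead to and the number of bits printed, capped at $N$. There are at most $2^m(N+1)$ classes. Except with probability $1/(2T)$, the class $\mathcal X_i$ of the random block satisfies
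$$|\mathcal X_i| \geq \frac{2^{L+ps-m}}{2T(N+1)}.$$
Fix blocks for which the output is as long as above and all $T$ classes are this large.

Choose the $p$ keys independently at random, and let $Z_i$ count the valid blocks in $\mathcal X_i$. Then $\mathbb E Z_i = 2^{-ps}|\mathcal X_i|$. Distinct blocks with the same data cannot both be valid, so Chebyshev's inequality gives
$$\Pr[Z_i = 0] \leq \frac{1}{\mathbb E Z_i} + \left(1 + L2^{s-M}\right)^p - 1 \leq 2T(N+1)2^{-3m} + 2pL\,2^{-M/2} < \frac1T .$$
Hence there are keys for which every class $\mathcal X_i$ contains a valid block. Let $S$ consist of one such block from each class, followed by these keys.

On $S$, the compressor $\mathcal B$ has the same states between blocks and the same capped output lengths as before. It therefore prints at least $T(L+ps) - m - 2$ bits, and
$$|\mathcal B(S)| - |\mathcal A(S)| \geq Tp(s-1) - 4m - 2 \geq \frac{TpM}{4} \geq \frac{pM}{48m}|\mathcal A(S)| + m^2 . \qquad \square$$

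Our remaining lower bounds on footprints use Gagie's argument about periodic strings [6], which we restate as a count.

**Lemma 5.** *Let $\mathcal P$ be a set of strings of length $D$, where $D$ divides $N$. Any deterministic one-pass compressor with footprint at most $\frac14 \log|\mathcal P| - 1$ prints at least $\frac{N}{4D}\log|\mathcal P|$ bits on $X^{N/D}$ for some $X \in \mathcal P$.*

*Proof.* Fix one of the $N/D$ copies. By Lemma 3, the record on that copy determines $X$. At most $|\mathcal P|/2$ records have at most $\frac12 \log|\mathcal P|$ output bits. For uniformly random $X$, the expected output on each copy is therefore at least $\frac14\log|\mathcal P|$ bits. □

To show that the square in Theorem 2 is necessary, we combine spot checks with Witsenhausen's colouring method for coding when only the decoder has side information [18].

**Theorem 6.** *Fix $\beta > 0$. For all sufficiently large $M$ and all $\delta \in [2^{-M}, 1/2]$, there is a $D \in \Theta(M^2/\log(1/\delta))$ such that the following holds for $n = 2$ and $N = D^2$. Some one-pass compressor with footprint $O(M)$ and error $\delta$ prints at most $\beta N$ bits on every input with period $D$. Any deterministic one-pass compressor that prints fewer than $N/4$ bits on all these inputs has footprint $\Omega(D)$.*

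*Proof.* The second statement follows from Lemma 5. For the first, choose a constant $\gamma > 0$ such that Hamming balls of radius $2\gamma M$ in $\{0,1\}^M$ have at most $2^{\beta M/2}$ members. Colour $\{0,1\}^M$ greedily with at most that many colours, so that distinct strings within distance $2\gamma M$ have different colours. Let $t = \lceil \ln(1/\delta)/\gamma \rceil$ and $D = M\lceil M/t \rceil$. The seed consists of $t$ independent uniform offsets in $\{1, \ldots, M\}$.

The compressor reads blocks of $M$ bits. It prints the first $D$ bits literally and, for each block among them, remembers the bits at the $t$ offsets. This takes $t\lceil M/t\rceil = O(M)$ bits. It compares each later block $x$, at those offsets, with the corresponding block $y$ of the first period. If they agree, it prints 0 and the colour of $x$. Otherwise it prints 1, then $x$, then the rest of the input. On an input with period $D$ it prints at most $D + (N/M)(\beta M/2 + 2) \leq \beta N$ bits.

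Given $y$, the colour determines $x$ whenever their distance is at most $\gamma M$. Decoding can thus fail only if the first block at greater distance passes its check. That block does not depend on the seed, so the error is at most $(1-\gamma)^t \leq \delta$. □

With a second pass the same inputs give an exponential gap. Theorem 3 is therefore false with $\mathbb E|\mathcal A(S)|$ in place of $\mathcal A_\epsilon(S)$.

**Theorem 7.** *Let $n = 2$ and $N = D^2$. Some two-pass compressor with footprint $O(\log N)$ and error $1/N$ prints $D+1$ bits on every input with period $D$. Any deterministic one-pass compressor that prints fewer than $N/4$ bits on all these inputs has footprint $\Omega(\sqrt N)$.*

*Proof.* In the first pass, fingerprint each block of $D$ bits (cf. [12]) by evaluating it as a polynomial at one random point of a field with between $N^2$ and $2N^2$ elements. If all the fingerprints agree, the second pass prints 0 and the first block. Otherwise it prints 1 and the whole input. A block that differs from the first has the same fingerprint with probability at most $1/N$. Lemma 5 gives the lower bound. □

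The simulations also transfer deterministic lower bounds to stronger models. For example, the bound of [6] yields one for Monte Carlo compressors with any number of passes. Recall that $N H_\ell(S)$ is the least self-information of $S$ under any $\ell$th-order Markov model, given its first $\ell$ characters.

**Corollary 1.** *Fix $\ell \geq 1$ and let $N = n^{\ell+2}$. Suppose that, for each $n$, a $p$-pass compressor with footprint $M$ and error $1/2$ stores every input $S$ in an expected $\bigl(O(H_\ell(S)) + o(\log n)\bigr)N + O(n^{\ell+1}\log n)$ bits. Then $p(M + \log n) \in \Omega\bigl(\sqrt{n^\ell \log n}\bigr)$.*

*Proof.* Let $\mathcal P$ be the set of strings of length $n^\ell$ that, read cyclically, contain every $\ell$-tuple once. There are $(n!)^{n^{\ell-1}}$ of these de Bruijn sequences (see [6]), so $\log|\mathcal P| \geq \frac12 n^\ell \log n$.

Let $S$ be a power of a member of $\mathcal P$, so that each $\ell$-tuple has a unique successor in $S$. Consider the model that chooses this successor with probability $1/2$ and otherwise chooses uniformly. It shows that $H_\ell(S') \leq (\ell+1)\epsilon \log n + 1$ whenever $S'$ differs from $S$ in at most $\epsilon N$ positions.

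Theorem 3, with $f = p^2(M + \log(nN))^2/\epsilon^4$, now gives an $O(f)$-footprint scheme that stores every such $S$ in $(O(\epsilon) + o(1))N\log n + O(f)$ bits. If $f > n^\ell \log n$ we are done. Otherwise, for a small constant $\epsilon$ and large $n$, this length is less than $\frac18 N \log n$, and Lemma 5 gives $f \in \Omega(n^\ell \log n)$. □

Finally, Theorem 1 has no polynomial-time version if one-way functions exist. In that case there are pseudorandom generators [10]. By iterating one, we can stretch a $\kappa$-bit string $z$ to a pseudorandom string $G(z)$ of any polynomial length $K$, printed from left to right in workspace bounded by a fixed polynomial in $\kappa$. Consider inputs of length $K + \kappa$. A two-pass compressor can read the last $\kappa$ bits $z$ and then print $z$, the position where the input first departs from $G(z)z$, and the input from there on. It runs in polynomial time and stores $G(z)z$ in $O(\kappa)$ bits. By counting, a deterministic one-pass compressor with footprint $K/4$ prints at least $K/2$ bits on almost every $K$-bit prefix. If it runs in polynomial time, then it must also do so on almost every $G(z)$, since otherwise it would distinguish $G(z)$ from a random string.
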